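\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\MSC}{\mathsf{MSC}}
\newcommand{\CCF}{\mathsf{CCF}}
\newcommand{\Greedy}{\mathsf{Greedy}}
\newcommand{\eps}{\epsilon}

\title{Covering a Few Submodular Constraints with One Greedy Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of finding a cheapest set $S$ that satisfies $r$ monotone submodular constraints $f_i(S)\ge b_i$, where $r$ is fixed. Bajpai, Chekuri and Kulkarni showed, for every integer $\alpha\ge1$, how to reach $f_i(S)\ge(1-e^{-\alpha}-\eps)b_i$ for all $i$ at expected cost $(1+\eps)\alpha\,\OPT$. Their proof combines continuous greedy, randomized rounding, a concentration inequality and a repair step. We give a short proof from the definition of submodularity. After guessing a constant number of elements, we run a greedy algorithm on the sum of the $p$-th powers of the deficits $1-f_i(S)/b_i$. The algorithm is deterministic, allows any real $\alpha\ge1$, and pays at most $\alpha\,\OPT$. The same lemma proves their other main theorem, a $(1+\eps)\frac{e}{e-1}(1+\beta)$-approximation for coverage constraints on deletion-closed set systems, and slightly improves its ratio.
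\end{abstract}

\section{Introduction}\label{sec:intro}

Many covering problems, Set Cover among them, ask for a cheapest set $S$ with $f(S)\ge b$, where $f$ is monotone and submodular. The greedy algorithm for this problem has a familiar analysis \cite{Wolsey}. At any moment the elements of an optimal solution could together close the gap $b-f(S)$. One of them therefore makes good progress per unit of cost, and the gap decays exponentially in the amount spent. The resulting trade-off between cost and coverage is essentially optimal unless $P=NP$ \cite{Feige}.

Fairness and outlier requirements lead to several such constraints at once. Chekuri et al.~\cite{CIQVZ} studied $r$ constraints with a loss of $O(\log r)$ in the cost. Bajpai, Chekuri and Kulkarni~\cite{BCK} removed this loss for fixed $r$, in two settings. We show that both of their main theorems follow from the familiar greedy analysis, once it is applied to a suitable potential.

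\paragraph{Multiple Submodular Covering ($\MSC$).}
Here the $f_i$ are arbitrary monotone submodular functions, and the guarantee is bi-criteria.

\begin{theorem}\label{thm:msc}
Fix $r$ and $\eps>0$. There is a deterministic polynomial-time algorithm that, given an instance of $\MSC$ with $r$ constraints and a number $\alpha\ge1$, returns a set $S$ with
\[
f_i(S)\ge(1-e^{-\alpha}-\eps)\,b_i\quad\text{for all }i\in[r],
\qquad\text{and}\qquad c(S)\le\alpha\,\OPT .
\]
\end{theorem}

The case $\alpha=1$ implies Theorem~1.1 of \cite{BCK}, and integers $\alpha>1$ give their Corollary~1.1. Those statements allow randomization and bound the expected cost by $(1+\eps)\alpha\,\OPT$.

\paragraph{Colorful Set Cover and generalizations.}
In Covering Coverage Functions ($\CCF$), each $f_i$ is a weighted coverage function of one set system, and the constraints must be met in full. Weights in $\{0,1\}$ give Colorful Set Cover. Suppose the system comes from a deletion-closed family on which Set Cover has a $\beta$-approximation relative to its LP. For $r=1$, Inamdar and Varadarajan~\cite{IV} obtained the ratio $2(\beta+1)$, which was lowered to $\frac{e}{e-1}(\beta+1)$ in \cite{CQZ,CIQVZ}. Theorems~1.2 and~5.1 of \cite{BCK} reach the latter ratio, up to a factor $1+\eps$, for every fixed $r$. They are the case $\theta=1/e$ of our second theorem.

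\begin{theorem}\label{thm:ccf}
Fix $r$, $\eps>0$ and $\theta\in(0,1)$. On a $\beta$-approximable deletion-closed family, $\CCF$ with $r$ constraints has a polynomial-time algorithm that returns a feasible solution of cost at most
\[
(1+\eps)\,\frac{\beta+\ln(1/\theta)}{1-\theta}\,\OPT .
\]
The algorithm is deterministic if the given Set Cover algorithm is. Otherwise the cost bound holds in expectation.
\end{theorem}

Other values of $\theta$ do somewhat better. For $\beta=2$, taking $\theta=e^{-3/2}$ lowers the ratio from about $4.75$ to about $4.51$. For any constant $\beta$, taking $\theta=1/(1+\beta)$ gives at most $(1+\eps)(\beta+\ln(1+\beta)+2)$. We do not revisit the facility location applications in \cite{BCK}.

\paragraph{Summary of Technical Contributions.}
For $\MSC$, the proof in \cite{BCK} guesses $\OPT$ and the most expensive elements of an optimum. It then solves a multilinear relaxation approximately \cite{CVZ,CJV}, picks elements of large marginal value, and rounds at random using submodular concentration \cite{Vondrak}. Constraints that fail are repaired with Sviridenko's algorithm \cite{Sviridenko}, and an induction handles $\alpha>1$. Of these steps we keep only the selection of elements of large marginal value, which we carry out by enumeration. Our proof of Theorem~\ref{thm:msc} solves no relaxation, uses no probability and invokes no outside theorem.

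The idea is as follows. Let $u_i=1-f_i(S)/b_i$. Greedy on $\sum_i u_i$ divides this sum by $e$ for every $\OPT$ that it spends. The sum starts at $r$, so controlling each single $u_i$ costs an extra $\ln r\cdot\OPT$. The sum $\sum_i u_i^p$ also starts at $r$, but when marginal values are small it decays almost $p$ times as fast. The extra cost drops to about $\frac{\ln r}{p}\OPT$, which is negligible for a large constant $p$.

\paragraph{Other Related Work.}
The closest results concern maximizing several submodular functions at once. Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ} obtain the factor $1-1/e-\eps$ under a matroid constraint, and Mizrachi et al.~\cite[Theorem~3]{MSSU} obtain it under knapsack constraints. Together with a search for the budget, the latter already gives a randomized form of Theorem~\ref{thm:msc} for $\alpha=1$. Both proofs rest on continuous greedy and concentration. Discrete algorithms are known under a cardinality constraint. Udwani~\cite{Udwani} gives a deterministic one that adds batches of elements found by exhaustive search. Spaeh and Miyauchi~\cite{SM} start, as we do, from inequality~\eqref{eq:cover} below. In every step they solve an LP, sample an element from its solution, and finally apply a martingale bound. Our potential removes the LP and the sampling and accommodates arbitrary costs.

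Several of our ingredients are borrowed. Summing truncated constraints, which corresponds to $p=1$, appears in \cite{KMGG,HJ}. Greedy minimization of a sum of $p$-th powers is a standard way to control a maximum in load balancing \cite{AAGKKV}. Young~\cite{Young} showed how greedy steps on a potential can replace solving and rounding a relaxation. Greedy rules that reweight constraints after every element appear in \cite{AG11,AG12}, and a potential with capped objectives was recently used for consistent submodular maximization \cite{Aggarwal}. Claim~\ref{clm:seed} is a standard preprocessing step \cite{CVZ,Udwani,BCK}. For $\CCF$, guessing expensive sets, separating heavy from shallow points, and covering the shallow points greedily all come from \cite{IV,CQZ,CIQVZ}. Our contribution is Lemma~\ref{lem:greedy}, and the observation that it suffices for both theorems.

\paragraph{Organization.}
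Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:greedy} proves the Greedy Lemma. Theorem~\ref{thm:msc} is deduced in Section~\ref{sec:msc}, and Theorem~\ref{thm:ccf} in Section~\ref{sec:ccf}.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Problem Definitions}

\begin{definition}[$\MSC$]
An instance has a finite ground set $N$, costs $c:N\to\mathbb R_+$, monotone submodular functions $f_1,\dots,f_r:2^N\to\mathbb R_+$ given by value oracles, and requirements $b_1,\dots,b_r\ge0$. A set $S\subseteq N$ is feasible if $f_i(S)\ge b_i$ for all $i$. We assume that a feasible set exists, and write $\OPT$ for the least value of $c(S)=\sum_{v\in S}c(v)$ over feasible sets.
\end{definition}

Constraints with $b_i=0$ hold automatically, and we always discard them.

\begin{definition}[$\CCF$]
This is the case of $\MSC$ in which each $v\in N$ names a subset $C_v$ of a universe $\mathcal U$, a matrix $A\in\mathbb R_+^{r\times\mathcal U}$ is given, and
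\[
f_i(S)=\sum_{j\in C(S)}A_{ij},\qquad\text{where } C(S)=\bigcup_{v\in S}C_v .
\]
\end{definition}

A family of set systems is \emph{deletion-closed} if it is closed under removing points and sets. It is \emph{$\beta$-approximable}, for $\beta\ge1$, if a polynomial-time algorithm covers all the points of any of its systems at (expected) cost at most $\beta$ times the optimum of the Set Cover LP, for any nonnegative costs.

\subsection{Submodularity}

Write $f(v\mid S)=f(S\cup\{v\})-f(S)$. For a monotone submodular $f$, this quantity is nonnegative and does not increase as $S$ grows. Following the formulation of Wolsey~\cite{Wolsey}, call $x\in\mathbb R_+^N$ a \emph{fractional cover} if
\begin{equation}\label{eq:cover}
\sum_{v\in N}x_v\,f_i(v\mid S)\ \ge\ b_i-f_i(S)\qquad\text{for all }i\in[r]\text{ and }S\subseteq N .
\end{equation}
The indicator vector of a feasible set $O$ is a fractional cover, because
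\[
\sum_{v\in O}f_i(v\mid S)\ \ge\ f_i(S\cup O)-f_i(S)\ \ge\ b_i-f_i(S).
\]

\section{Algorithmic Framework and Greedy Lemma}\label{sec:greedy}

Both algorithms choose a seed set $R$ of constant size and extend it greedily.

\subsection{The Greedy Rule}

The \emph{deficit} of constraint $i$ at $S$ is $u_i(S)=1-f_i(S)/b_i$. Our aim is to bring every deficit down to a target $\theta\in(0,1)$. Given $\theta$ and $\eps>0$, set
\begin{equation}\label{eq:param}
p=1+\Big\lceil\frac{\ln(2r/\theta)}{\eps}\Big\rceil,\qquad
\delta=\frac{\theta}{p^2},\qquad K=r\lceil1/\delta\rceil .
\end{equation}
An element $v$ is \emph{small for $R$} if $f_i(v\mid R)\le\delta b_i$ for every $i$ with $f_i(R)<b_i$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
$\Greedy(R)$: Start with $S=R$. While $I=\{i:u_i(S)>\theta\}$ is nonempty, let
\[
w(v)=\sum_{i\in I}u_i(S)^{p-1}\,\frac{f_i(v\mid S)}{b_i}.
\]
Among the elements that are small for $R$ and have $w(v)>0$, add to $S$ one that minimizes $c(v)/w(v)$, and fail if there is none. When $I$ is empty, return $S$.
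\end{minipage}}
\end{center}

Each iteration adds a new element, so there are at most $|N|$ additions. Any returned set has $f_i(S)\ge(1-\theta)b_i$ for all $i$.

\subsection{Greedy Lemma}

\begin{lemma}[Greedy Lemma]\label{lem:greedy}
Let $x$ be a fractional cover, and suppose that every element in the support of $x$ is small for $R$. Then $\Greedy(R)$ does not fail, and its output $S$ satisfies
\[
c(S)\ \le\ c(R)+\Big(\ln\frac1\theta+\eps\Big)\sum_{v\notin R}c(v)\,x_v .
\]
\end{lemma}

The procedure does not need to know $x$. Before proving the lemma, we check that a seed of constant size can always meet its hypothesis.

\begin{claim}\label{clm:seed}
Given $X\subseteq N$, one can find in polynomial time a set $R\subseteq X$ with $|R|\le K$ such that every element of $X$ is small for $R$.
\end{claim}

\begin{proof}
Start with $R=\emptyset$, and while some element of $X$ is not small for $R$, add it. Each addition raises some $f_i(R)$ that was below $b_i$ by more than $\delta b_i$. For a given $i$ this happens at most $\lceil1/\delta\rceil$ times.
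\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Let $B=\sum_{v\notin R}c(v)x_v$. Consider an iteration that starts from $S$. Write $u_i=u_i(S)$ and $\Phi=\sum_{i\in I}u_i^p$, so that $\theta^p\le\Phi\le r$.

Multiply \eqref{eq:cover} by $u_i^{p-1}/b_i$ and sum over $i\in I$. Since $w$ vanishes on $R\subseteq S$, we get
\[
\sum_{v\notin R}x_v\,w(v)\ \ge\ \Phi .
\]
By averaging, some $v$ in the support of $x$ has $w(v)>0$ and $c(v)/w(v)\le B/\Phi$. This element is small for $R$. Hence the iteration does not fail, and the element $v^*$ that it chooses satisfies
\begin{equation}\label{eq:ratio}
c(v^*)\ \le\ B\,w(v^*)/\Phi .
\end{equation}

For $i\in I$, adding $v^*$ multiplies $u_i$ by $1-t_i$, where
\[
0\ \le\ t_i=\frac{f_i(v^*\mid S)}{b_iu_i}\ \le\ \frac{f_i(v^*\mid R)}{b_i\theta}\ \le\ \frac1{p^2}.
\]
The last step uses that $v^*$ is small for $R$ and that $f_i(R)\le f_i(S)<b_i$. For $0\le t\le1/p^2$ and $p\ge2$ we have
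\[
\tfrac12\ \le\ 1-pt\ \le\ (1-t)^p\ \le\ 1-pt+p^2t^2\ \le\ 1-(p-1)t .
\]
Let $\Phi'=\sum_{i\in I}u_i^p(1-t_i)^p$ be the value of the same sum after the addition. As $\sum_{i\in I}u_i^pt_i=w(v^*)$, these inequalities give $\Phi/2\le\Phi'\le\Phi-(p-1)w(v^*)$. With \eqref{eq:ratio} we obtain
\begin{equation}\label{eq:step}
c(v^*)\ \le\ \frac{B}{p-1}\Big(1-\frac{\Phi'}{\Phi}\Big)\ \le\ \frac{B}{p-1}\,\ln\frac{\Phi}{\Phi'} .
\end{equation}

Now sum \eqref{eq:step} over the iterations, if there are any. The set $I$ can only shrink, so the $\Phi$ of each iteration is at most the $\Phi'$ of the one before. The first $\Phi$ is at most $r$ and the last $\Phi'$ is at least $\theta^p/2$. The added elements therefore cost at most
\[
\frac{B}{p-1}\,\ln\frac{2r}{\theta^p}
\ =\ B\Big(\ln\frac1\theta+\frac{\ln(2r/\theta)}{p-1}\Big)
\ \le\ B\Big(\ln\frac1\theta+\eps\Big). \qedhere
\]
\end{proof}

\section{Multiple Submodular Covering Constraints}\label{sec:msc}

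\subsection{Algorithm Overview}

We may assume $\eps\le1/2$. Put $\theta=e^{-\alpha}+\eps<1$ and take $K$ from \eqref{eq:param}.\footnote{To keep the arithmetic rational, use any rational $\theta$ between $e^{-\alpha}+\eps/2$ and $e^{-\alpha}+\eps$. The proof still applies, since $1+e\eps/2\ge e^{\eps}$ for $0\le\eps\le1/2$. In Theorem~\ref{thm:ccf} the ratio is continuous in $\theta$, so a nearby rational serves there too.} Run $\Greedy(R)$ for every $R\subseteq N$ with $|R|\le K$, and output the cheapest set returned.

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:msc}]
Every returned set has $f_i(S)\ge(1-e^{-\alpha}-\eps)b_i$ for all $i$, so it is enough to exhibit one run that returns a cheap set. From $\theta\ge e^{-\alpha}(1+e\eps)\ge e^{-\alpha+\eps}$ we have $\ln(1/\theta)+\eps\le\alpha$. Let $O$ be an optimal solution, and let $R\subseteq O$ be given by Claim~\ref{clm:seed} with $X=O$. The algorithm tries this $R$. By Lemma~\ref{lem:greedy}, applied to the indicator vector of $O$, that run returns a set of cost at most
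\[
c(R)+\alpha\,c(O\setminus R)\ \le\ \alpha\,\OPT .
\]
Finally, $\theta\ge\eps$ gives $K=O(r\eps^{-3}\log^2(r/\eps))$ for every $\alpha$. There are at most $(|N|+1)^K$ runs, and each takes polynomial time.
\end{proof}

\section{Covering Coverage Functions}\label{sec:ccf}

To meet the constraints in full, we ask $\Greedy$ for a fraction $\tau=1-\theta$ of requirements that have been inflated by $1/\tau$. The LP relaxation supports this inflation on the points that it covers to an extent less than $\tau$. The Set Cover algorithm handles the other points. The relaxation is
\begin{equation}\label{eq:lp}
\min\Big\{\,c\cdot x\ :\ \sum_{v:\,j\in C_v}x_v\ge z_j\ \ (j\in\mathcal U),\quad Az\ge b,\quad x\in[0,1]^N,\ z\in[0,1]^{\mathcal U}\Big\}.
\end{equation}

\subsection{Algorithm Overview}

Take $K$ from \eqref{eq:param} and let $L=\lceil K/\eps\rceil$. Every feasible solution with at most $L$ sets is a candidate. Further candidates come from running the following stages for each $P\subseteq N$ with $|P|=L$. We output the cheapest candidate.

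\paragraph{Stage 1: Solve the LP.}
Add to \eqref{eq:lp} the constraints $x_v=1$ for $v\in P$, and $x_v=0$ for all $v\notin P$ with $c(v)>c(P)/L$. Skip $P$ if the result is infeasible. Otherwise let $(x,z)$ be an optimal solution.

\paragraph{Stage 2: Cover the heavy points.}
Let $H=\{j:z_j\ge\tau\}$. Run the $\beta$-approximation on the set system restricted to $H$, and call its output $S_{he}$.

\paragraph{Stage 3: Run Greedy on the shallow points.}
Form the $\MSC$ instance with functions and requirements
\[
h_i(S)=\sum_{j\in C(S)\setminus H}A_{ij},\qquad b_i'=\frac1\tau\sum_{j\notin H}A_{ij}z_j .
\]
In this instance, compute $R$ by Claim~\ref{clm:seed} with $X$ the support of $x$, and let $S_{sh}=\Greedy(R)$. The candidate is $S_{he}\cup S_{sh}$.

\subsection{Analysis}

\begin{claim}\label{clm:shallow}
The vector $x/\tau$ is a fractional cover of the instance in Stage~3.
\end{claim}

\begin{proof}
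For every $i$ and $S$,
\[
\sum_v x_v\,h_i(v\mid S)
=\sum_{j\notin H\cup C(S)}A_{ij}\sum_{v:\,j\in C_v}x_v
\ \ge\sum_{j\notin H\cup C(S)}A_{ij}z_j
=\tau b_i'-\sum_{j\in C(S)\setminus H}A_{ij}z_j .
\]
The last sum is at most $\tau h_i(S)$, because $z_j<\tau$ outside $H$. Now divide by $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ccf}]
The running time is polynomial because $L$ is a constant. By Claim~\ref{clm:shallow} and Lemma~\ref{lem:greedy}, Stage~3 never fails, so $h_i(S_{sh})\ge\tau b_i'$ for all $i$. Every candidate is therefore feasible:
\[
f_i(S_{he}\cup S_{sh})\ \ge\ \sum_{j\in H}A_{ij}+\tau b_i'\ \ge\ \sum_{j\in\mathcal U}A_{ij}z_j\ \ge\ b_i .
\]

Let $O$ be an optimal solution. If $|O|\le L$, then $O$ is itself a candidate. Otherwise consider the run in which $P$ consists of the $L$ most expensive members of $O$. Then $O$ satisfies the constraints of Stage~1, so $c\cdot x\le\OPT$.

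The vector with entries $\min\{1,x_v/\tau\}$ is feasible for the Set Cover LP on $H$, and the restricted system belongs to the family. Hence $c(S_{he})\le(\beta/\tau)\OPT$, in expectation if the subroutine is randomized.

Put $\gamma=(\ln(1/\theta)+\eps)/\tau$. We have $\gamma\ge1$, since $\ln(1/\theta)\ge1-\theta$. The set $R$ lies in the support of $x$, so $c(R\setminus P)\le Kc(P)/L\le\eps\,\OPT$. Using Lemma~\ref{lem:greedy} and the fact that $x_v=1$ on $R\cap P$, we get
\[
c(S_{sh})\ \le\ c(R\setminus P)+c(R\cap P)+\gamma\sum_{v\notin R}c(v)x_v
\ \le\ \eps\,\OPT+\gamma\,(c\cdot x)\ \le\ (\eps+\gamma)\OPT .
\]
Since $\beta\ge1$, the candidate costs at most
\[
\frac{\beta+\ln(1/\theta)+2\eps}{\tau}\,\OPT\ \le\ (1+2\eps)\,\frac{\beta+\ln(1/\theta)}{1-\theta}\,\OPT .
\]
Running the algorithm with $\eps/2$ in place of $\eps$ gives the stated bound.
\end{proof}

\end{document}
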